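# Sample complexity of tabular Optimistic Policy Iteration with rollouts

Claude

*Autonomous unpublished manuscript*

The bound $\frac{2\gamma}{(1-\gamma)^2}\epsilon$ of Scherrer and Thiery (2010) is the same for all Optimistic Policy Iteration algorithms. It therefore leaves open a question at the centre of Thiery and Scherrer (2010): what does a deeper evaluation cost when it is estimated from samples? This note answers it for the tabular implementation that draws a fixed number of fresh rollouts at every iteration and returns its last greedy policy.

Write $H=1/(1-\gamma)$. For large $H$ and rollouts of depth $m$, the worst-case number of transitions per state-action pair needed to reach a loss $\alpha\le1$ is, up to logarithmic factors,

$$\frac{H^5}{\alpha^2}\quad\text{if }m=1,\qquad\qquad \frac{m\min(m,H)\,H^6}{\alpha^2}\quad\text{if }m\ge2 .$$

Passing from one step to two thus costs a full factor $H$, and rollouts as long as the horizon cost $H^8/\alpha^2$. Two actions suffice for these lower bounds.

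The algorithm is phased Q-learning (Kearns and Singh, 1999) when $m=1$, and the tabular form of AMPI-Q (Scherrer et al., 2015) in general. Inserting Hoeffding's inequality in the classical bound gives $mH^7/\alpha^2$. The exponent 8 that results for long rollouts also appears in the upper bound of Yin et al. (2022). At depth one, estimating $Q^*$ at the rate that is sharp for Q-learning (Li et al., 2024) and then acting greedily would give $H^6/\alpha^2$. The minimax rate over all algorithms is $H^3/\alpha^2$ (Azar et al., 2013; Sidford et al., 2018).

The examples showing that the classical bound is tight use errors chosen by an adversary (Bertsekas and Tsitsiklis, 1996; Lesner and Scherrer, 2013). Xi and Xie (2026) obtain the same amplification from sampling noise, for fitted Q-iteration with function approximation and one offline batch. To our knowledge, matching bounds in terms of the depth were not known.

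**The algorithm** Consider a finite MDP with $N$ state-action pairs and deterministic rewards $r\in[-1,1]$. Let $(\lambda_n)_{n\ge1}$ be nonnegative weights of sum 1, and let $\|Q_0\|_\infty\le H$. At iteration $k\ge1$, the policy $\pi_k$ is greedy for $Q_{k-1}$, ties being broken by a fixed order on the actions.

From every pair $x$, we simulate $M$ independent rollouts $x=x_0,x_1,\dots,x_T$ that follow $\pi_k$ after the first action. Each has its own independent depth $T$, with $\Pr(T=n)=\lambda_n$. Then $Q_k(x)$ is the average of the $M$ returns

$$G=\sum_{t<T}\gamma^tr(x_t)+\gamma^TQ_{k-1}(x_T).$$

All returns and iterates lie in $[-H,H]$. We write

$$\ell_k=\|Q^*-Q^{\pi_k}\|_\infty,\qquad \beta=\sum_{n\ge1}\lambda_n\gamma^n,\qquad h=(1-\beta)H .$$

*Depth $m$* means $\lambda_m=1$. In that case $\frac12\min(m,H)\le h\le\min(m,H)$. Below, $c$, $C$ and $H_0$ denote positive absolute constants.

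**Theorem 1 (Performance bound for arbitrary weights)**

*Let $K\ge1$, $\delta\in(0,1)$ and $\iota=\ln(2NK/\delta)$. With probability at least $1-\delta$,*

$$\ell_K\le22\sqrt{\frac{\iota\,hH^5}{M}}+6H^2\gamma^K .$$

**Theorem 2 (Performance bound at depth one)**

*Let $\lambda_1=1$, $K\ge1$, $\delta\in(0,1)$ and $\iota=\ln(10NKHM/\delta)$. With probability at least $1-\delta$,*

$$\ell_K\le C\,\iota^{3/2}\frac{H^2}{\sqrt M}+4H^2\gamma^K .$$

**Theorem 3 (Lower bounds at every depth)**

*Let $H\ge H_0$, $\alpha\in(0,1]$ and $Q_0=0$, and let the depth be $m$. Each statement below holds on some MDP with at most $H^3$ states and at most two actions per state.*

*(i) If $K\le H$, then $\ell_K>1$ surely.*

*(ii) If $m=1$ and $M\le cH^4/\alpha^2$, or if $m\ge2$ and $M\le c\,hH^5/(\alpha\ln H)^2$, then $\Pr(\ell_k>\alpha)\ge\frac12$ for infinitely many $k$.*

Call $(M,K)$ *sufficient* if $\Pr(\ell_K>\alpha)\le\frac14$ for every MDP with at most $N$ pairs and every $Q_0$ with $\|Q_0\|_\infty\le H$.

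**Corollary (Sample complexity)**

*Let $H\ge H_0$, $\alpha\in(0,1]$ and $N\ge2H^3$. At depth $m$, the least value of $KMm$ over sufficient $(M,K)$ is $H^5/\alpha^2$ for $m=1$ and $m\min(m,H)H^6/\alpha^2$ for $m\ge2$, up to factors polylogarithmic in $N$, $H$ and $1/\alpha$.*

With many actions and large $M$, Theorem 1 is also tight, up to logarithmic factors, whenever $\lambda_1$ is bounded away from 1. This covers $\lambda$ Policy Iteration with any fixed $\lambda\in(0,1)$.

**Theorem 4 (Lower bound for general weights)**

*Let $H\ge H_0$, $Q_0=0$ and $\lambda_1\le1-\kappa$ with $\kappa\in(0,1]$. For every $M$ large enough in terms of $\gamma$, $\kappa$ and the weights, there is an MDP with at most $H^{300/\kappa^2}$ pairs on which*

$$\Pr\Big(\ell_k\ge\sqrt{hH^5/M}\Big)\ge\tfrac12\qquad\text{for infinitely many }k .$$

No tightness is claimed for weights with $\lambda_1<1$ that tend to those of Value Iteration as $H$ grows.

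## Proof of Theorem 1

**Notations and main idea of the proof** Let $P_k$ be the transition matrix of $\pi_k$ on pairs, let $B_{\pi_k}Q=r+\gamma P_kQ$, and let $\Gamma_k=\sum_n\lambda_n(\gamma P_k)^n$. The algorithm has the form

$$Q_k=\sum_{n\ge1}\lambda_n(B_{\pi_k})^nQ_{k-1}+\epsilon_k ,$$

where the coordinates of $\epsilon_k$ are independent and centred given the past. Set $\epsilon_0=0$. Operations on vectors are componentwise. We use:

- the Bellman error $b_k=Q_k-B_{\pi_{k+1}}Q_k$,
- the differences $d_k=Q^*-(Q_k-\epsilon_k)$ and $s_k=Q_k-\epsilon_k-Q^{\pi_k}$,
- the conditional variance $v_k(x)$ of one return from $x$ at iteration $k$,
- the function $\phi(q)=(H-q)^2$ and the vectors $\phi_k=\phi(Q_k)$.

Scherrer and Thiery (2010) show that, for any errors, $\ell_k\le\max d_k+\max s_k$ and

$$b_k\le\Gamma_kb_{k-1}+(I-\gamma P_k)\epsilon_k,\tag{1}$$

$$\max d_{k+1}\le\gamma\max d_k+\gamma\|\epsilon_k\|_\infty+(\gamma-\beta)H\max b_k,\tag{2}$$

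$$\max s_{k+1}\le\beta H\max b_k.\tag{3}$$

One return may have a variance of order $H^2$, but variances telescope along a trajectory (Sobel, 1982; Azar et al., 2013). The difficulty is that the policy changes at every iteration. Since $\phi$ is decreasing on $[-H,H]$, the greedy step will preserve the telescoping.

**An upper bound on the error $\epsilon_k$:** We may assume $M\ge64\iota H$, since otherwise the claimed bound exceeds $2H$. By Bernstein's inequality, with probability at least $1-\delta$, all $k\le K$ satisfy

$$|\epsilon_k|\le\sqrt{\frac{2\iota v_k}{M}}+\frac{4H\iota}{3M},\qquad\text{and so}\qquad\|\epsilon_k\|_\infty\le2H\sqrt{\iota/M}.\tag{4}$$

We work on this event. Put $\eta=\sqrt{\iota/(MhH)}\le1/(8H)$. Since $\sqrt{2\iota v_k/M}\le\eta v_k+\eta hH/2$, Equation 4 gives

$$|\epsilon_k|\le\eta v_k+\eta hH .$$

A return is a convex combination of a number in $[-H,H]$, with weight $1-\gamma^T$, and of $Q_{k-1}(x_T)$, with weight $\gamma^T$. Hence $\phi(G)\le4H^2(1-\gamma^T)+\gamma^T\phi_{k-1}(x_T)$. Because $\operatorname{Var}G=\mathbb E\phi(G)-\phi(\mathbb EG)$,

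$$v_k\le4hH+\Gamma_k\phi_{k-1}-\phi(Q_k-\epsilon_k).\tag{5}$$

Moreover $\phi(Q_k-\epsilon_k)\ge\phi_k-4H|\epsilon_k|$, and $4H\eta\le\frac12$. Together these inequalities yield

$$|\epsilon_k|+2\eta\phi_k\le2\eta\,\Gamma_k\phi_{k-1}+10\eta hH.\tag{6}$$

**An upper bound on the Bellman error $b_k$:** Define

$$\tilde b_k=b_k+2\eta(I+\gamma P_{k+1})\phi_k\ \ge\ b_k .$$

The policy $\pi_{k+1}$ maximizes $Q_k$ in every state, so it minimizes $\phi_k$. Thus $P_{k+1}\phi_k\le P_k\phi_k$. Using Equations 1 and 6, and the fact that $P_k$ commutes with $\Gamma_k$,

$$\begin{aligned}
\tilde b_k&\le\Gamma_kb_{k-1}+(I+\gamma P_k)\big(|\epsilon_k|+2\eta\phi_k\big)\\
&\le\Gamma_kb_{k-1}+2\eta\,\Gamma_k(I+\gamma P_k)\phi_{k-1}+20\eta hH\\
&=\Gamma_k\tilde b_{k-1}+20\eta hH .
\end{aligned}$$

The matrix $\Gamma_k$ is nonnegative with row sums $\beta$, and $\tilde b_0\le2H+16\eta H^2\le4H$. Therefore

$$\max b_k\le20\eta H^2+4H\beta^k.\tag{7}$$

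**Conclusion of the proof** We insert Equations 4 and 7 into Equations 2 and 3. We use $\max d_0\le2H$ and the identities

$$(\gamma-\beta)H^2+\beta H=\gamma hH,\qquad(\gamma-\beta)\sum_{k<K}\gamma^{K-1-k}\beta^k+\beta^K=\gamma^K .$$

This gives

$$\ell_K\le2H\gamma^K+2H^2\sqrt{\iota/M}+20\eta hH^3+4H^2\gamma^K\le22\sqrt{\iota hH^5/M}+6H^2\gamma^K.\qquad\blacksquare$$

## Proof of Theorem 2

**Notations and main idea of the proof** At depth one, the sampled next states do not depend on the past. Hence $Q_k=\hat B_kQ_{k-1}$, where the empirical optimality operators $\hat B_k$ are independent, identically distributed $\gamma$-contractions. Let $\hat\Gamma_k$ be the empirical version of $\gamma P_k$. Let $\hat v_k$ be the empirical variance of the returns, normalized by $M$. We may assume $M\ge\iota H$, the bound being trivial otherwise.

The maximization biases $Q_k$, but consecutive iterates have nearly the same bias. Since

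$$b_{K-1}=Q_{K-1}-Q_K+\epsilon_K,\tag{8}$$

it suffices to bound the fluctuations of the iterates around their means.

**An upper bound on the variance of $Q_k$:** We claim that for every $k$, every $x$ and every deterministic $Q_0$ with $\|Q_0\|_\infty\le H$,

$$\operatorname{Var}Q_k(x)\le W:=C\iota H^2/M.\tag{9}$$

Let $Q^{(j)}_i$ be the iterates obtained when the $j$-th batch of samples is replaced by an independent copy, whose error we call $\epsilon_j'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that

$$\operatorname{Var}Q_k(x)\le\sum_{j=1}^k\mathbb E\big(Q_k(x)-Q_k^{(j)}(x)\big)_+^2 .$$

As in first-passage percolation (Kesten, 1993), we bound each term along the optimal paths of the original sample. For $i>j$, the policy $\pi_i$ attains the maximum for $Q_{i-1}$, so

$$Q_i-Q_i^{(j)}\le\hat\Gamma_i\big(Q_{i-1}-Q^{(j)}_{i-1}\big).$$

Let $\nu_j$ be row $x$ of $\hat\Gamma_k\cdots\hat\Gamma_{j+1}$. It is nonnegative with mass $\gamma^{k-j}\le1$, and the Cauchy–Schwarz inequality gives

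$$\big(Q_k(x)-Q_k^{(j)}(x)\big)_+^2\le\nu_j(\epsilon_j-\epsilon_j')^2.\tag{10}$$

Condition on the first $j-1$ batches. Apply Bernstein's inequality to the returns of both copies. Apply it also to $(G-\mathbb EG)^2$, whose variance is at most $4H^2v_j$ and whose empirical mean is $\hat v_j+\epsilon_j^2$. Outside an event of probability $6Ne^{-\iota}$, we obtain at all pairs

$$\epsilon_j^2+\epsilon_j'^2\le\frac{C\iota}{M}\Big(v_j+\frac{\iota H^2}{M}\Big),\qquad v_j\le2\hat v_j+\frac{C\iota H^2}{M}.$$

As $M\ge\iota H$, this implies $(\epsilon_j-\epsilon'_j)^2\le C\iota(\hat v_j+H)/M$.

The argument for Equation 5, applied to the empirical distribution, gives $\hat v_j\le4H+\hat\Gamma_j\phi_{j-1}-\phi_j$. Since $\nu_j\hat\Gamma_j=\nu_{j-1}$, we have surely

$$\sum_{j=1}^k\nu_j(\hat v_j+H)\le5H^2+\nu_0\phi_0\le9H^2 .$$

The exceptional events contribute at most $\sum_j4H^2\gamma^{k-j}\cdot6Ne^{-\iota}\le3H^2/M$. Summing the expectations of Equation 10 proves Equation 9.

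**An upper bound on the deviations of $Q_k$:** Fix $x$ and $k\le K$. Let $Z_j$ be the conditional expectation of $Q_k(x)$ given the first $j$ batches.

Equation 9 can be applied from the initialization $Q_j$, so the conditional variance of $Z_k$ given these batches is at most $W$. By Doob's maximal inequality, after any stopping time the martingale $Z$ moves by more than $2\sqrt W$ with conditional probability at most $\frac14$. It therefore makes $\lceil\iota\rceil$ such moves in succession with probability at most $e^{-\iota}$.

Next, $Z_j$ is a function of $Q_j$ that is 1-Lipschitz in the sup norm. Hence

$$|Z_j-Z_{j-1}|\le\|\epsilon_j\|_\infty+\mathbb E\big[\|\epsilon_j\|_\infty\,\big|\,Q_{j-1}\big].$$

By Hoeffding's inequality, the right-hand side is at most $4H\sqrt{\iota/M}$ for all $j\le K$, outside an event of probability $2NKe^{-\iota}$. So with probability at least $1-\delta$, for both $k=K-1$ and $k=K$,

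$$\|Q_k-\mathbb EQ_k\|_\infty\le\lceil\iota\rceil\big(2\sqrt W+4H\sqrt{\iota/M}\big)\le C\iota^{3/2}H/\sqrt M.\tag{11}$$

**Conclusion of the proof** The vector $\hat B_K\cdots\hat B_2Q_0$ has the law of $Q_{K-1}$ and lies within $2H\gamma^{K-1}$ of $Q_K$. Hence $\|\mathbb EQ_{K-1}-\mathbb EQ_K\|_\infty\le2H\gamma^{K-1}$. Equations 8 and 11 give

$$\max b_{K-1}\le C\iota^{3/2}H/\sqrt M+2H\gamma^{K-1}.$$

Here $\beta=\gamma$, so Equations 2 and 3 reduce to

$$\ell_K\le2H\gamma^K+H\max_{k<K}\|\epsilon_k\|_\infty+\gamma H\max b_{K-1},$$

and the result follows. $\blacksquare$

## Proof of Theorem 3

**Notations and main idea of the proof** Two mechanisms give the bound for $m\ge2$. With long rollouts, a costly loop in the current policy makes slightly costlier loops above it hard to reject. With short rollouts, the maximization bias (Thrun and Schwartz, 1993) accumulates on one residue class modulo $m$, and two competing actions read their terminal values in different classes.

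Throughout, $H$ is large. Two absorbing states $\oplus$ and $\ominus$ have one action each, of reward $+1$ and $-1$. Thus $Q_k(\oplus)=-Q_k(\ominus)=(1-\gamma^{mk})H$. In part (ii) we only consider iterations $k\ge H+1$. A rollout that enters one of these states at time $t\le m$ then collects from there an amount of absolute value at least $\gamma^tH/2$. Rewards that are not specified are 0.

We will use disjoint copies of an MDP, on which the algorithm runs independently. Suppose that every late enough window of $w$ iterations contains, with probability at least $p$, an iteration with $\ell_k>\alpha$. Then $\Pr(\ell_k>\alpha)\ge p/w$ for infinitely many $k$. With $\lceil w/p\rceil$ copies, this probability becomes at least $1-1/e$.

**A lower bound on the number of iterations:** Take states $1,\dots,K+1$, and identify state 0 with $\oplus$. In state $i$, one action leads to $i-1$. The other, which is preferred in ties, quits to an absorbing state of reward 0.

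By induction, $Q_k(i,\cdot)=0$ for all $i>k$. Hence $\pi_K$ quits in state $K$, and $\ell_K\ge\gamma^{K+1}H>1$. This proves (i).

**A lower bound at depth one, and for small $M$:** Consider a state with a *lottery* action, which leads to $\oplus$ or $\ominus$ with equal probabilities. Its estimate is the average of $M$ fair signs, multiplied by a number at least $H/4$. By the Paley–Zygmund inequality, a sum of $M$ fair signs is at most $-\sqrt M/2$ with probability at least $3/32$. The estimate is then at most $-H/(8\sqrt M)$.

For $m=1$, add a second action that stays in the state with reward $-4\alpha/H$. With probability at least $3/64$, the lottery's estimate is nonnegative at iteration $k-1$ and at most $-H/(8\sqrt M)$ at iteration $k$. The estimate of staying at iteration $k$ is then at least $-4\alpha/H$. If $M<H^4/(32\alpha)^2$, the policy $\pi_{k+1}$ stays, and $\ell_{k+1}\ge4\gamma\alpha>\alpha$. Taking copies proves (ii) for $m=1$.

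For any $m$ and $M<H^{3/2}$, let the second action lead instead to an absorbing state of reward $-2/H$. Its estimate is at least $-2$, so it is selected with probability at least $3/32$. A predecessor of the state then suffers the loss $2\gamma^2>1$. From now on we may assume $m\ge2$ and $M\ge H^{3/2}$.

**A lower bound on the sampling noise:** In the remaining examples, every action outside $\{\oplus,\ominus\}$ *leaks*. With probability $1/H$ it leads to $\oplus$ or $\ominus$, chosen by a fair coin. Otherwise it leads to its stated successor. Leaks contribute zero in expectation, so the effective discount is $g=\gamma^2$.

The optimal value will be 0 in all leaking states. A policy that stays in such a state with reward $-\rho$ therefore has a loss of at least

$$g\rho/(1-g)\ge\rho H/3.\tag{12}$$

Conditioning on the time of the leak shows that every return from a leaking state has variance at least

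$$\sum_{t=1}^m\frac{\gamma^{t-1}}{H}\cdot\frac{\gamma^{2t}H^2}{4}=\frac{\gamma^2H}{4}\cdot\frac{1-\gamma^{3m}}{1-\gamma^3}\ge\frac{hH}{16}.$$

Put $\sigma=\sqrt{hH/(16M)}$. Consider a standardized sum of $M$ i.i.d. centred variables, bounded by $4H$ and of variance $v$. By the Berry–Esseen theorem, its distribution function is within $4H/\sqrt{Mv}$ of the normal one. Since $M\ge H^{3/2}$, any two distinct leaking pairs satisfy

$$\Pr\big(\epsilon_k(x)-\epsilon_k(x')\ge\sigma\ \big|\ \text{past}\big)\ge\tfrac18.\tag{13}$$

Let $R=\lceil16\ln H\rceil$. If $c$ is small enough, the hypothesis on $M$ gives

$$\sigma\ge640R\alpha/H^2.\tag{14}$$

**A lower bound for long rollouts ($m>R$):** We use a leaking variant of the chain of Bertsekas and Tsitsiklis (1996, Example 6.4). The states are $0,\dots,L$, with $L=\lceil H\rceil$. In state $i$, the action *stay* leads to $i$ with reward $-\rho_i$, where $\rho_i=8\alpha i/H^2$. For $i\ge1$, the action *go* leads to $i-1$.

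Let $i$ be the highest state in which $\pi_k$ stays, and suppose that $i\le L-R$. Take $j$ with $i<j\le i+R$. Unless they leak, the rollouts from $(j,\text{go})$ and $(j,\text{stay})$ reach $(i,\text{stay})$ at times $j-i$ and $j-i+1\le m$, and they remain there. Their terminal values cancel in expectation, so

$$Q_k(j,\text{stay})-Q_k(j,\text{go})=g^{j-i}\rho_i-\rho_j+\epsilon_k(j,\text{stay})-\epsilon_k(j,\text{go}).\tag{15}$$

Since $1-g^{j-i}\le2R/H$, we have

$$\rho_j-g^{j-i}\rho_i\le32R\alpha/H^2<\sigma .$$

By Equation 13, $\pi_{k+1}$ stays in each of these $R$ states with conditional probability at least $\frac18$, independently. The highest staying state therefore increases, except with probability $(7/8)^R\le H^{-2}$.

Consequently, in any window of $L+1$ iterations, with probability at least $\frac12$ some policy stays in a state $i>L-R\ge H/2$. By Equation 12 its loss is at least $4\alpha/3$. Taking $O(H)$ copies settles this case.

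**A lower bound for short rollouts ($2\le m\le R$):** Let $J=\lceil H/m\rceil$ and take states $0,\dots,(J+1)m$. The action *go* leads from $t$ to $t+1$, and from the last state to itself. States $t\equiv m-1\pmod m$ have two identical copies of *go*. State 0 also has an action *stay*, which leads to 0 with reward $-\rho=-4\alpha/H$.

Write $V_k(t)=\max_aQ_k(t,a)$. For $t\ge1$, with indices truncated at the last state,

$$Q_k(t,a)=g^mV_{k-1}(t+m)+\epsilon_k(t,a).\tag{16}$$

Hence $\mathbb EV_k(t)\ge0$ for all $t\ge1$, with equality when $m$ divides $t$. In a state with two copies of *go*, Equation 13 and the identity $\max(y,y')=y'+(y-y')_+$ give

$$\mathbb EV_k(t)\ge g^m\,\mathbb EV_{k-1}(t+m)+\sigma/8 .$$

As $g^{mJ}\ge1/10$, all large $k$ satisfy

$$g^m\,\mathbb E\big[V_{k-1}(m-1)-V_{k-1}(m)\big]\ge\frac\sigma8\sum_{j=1}^Jg^{mj}\ge\mu:=\frac{\sigma H}{80m}.$$

Let $D_k$ be the value that $Q_k(0,\text{stay})-Q_k(0,\text{go})+\rho$ takes when the rollouts follow *go* in state 0. Unless they leak, these rollouts end in the states $m-1$ and $m$ respectively. Thus $\mathbb ED_k\ge\mu$.

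Every error has $L^2$ norm at most $H/\sqrt M$. Equation 16 then gives $\|V_k(t)\|_{L^2}\le2H^2/\sqrt M$ for $t\ge1$, and so $\|D_k\|_{L^2}\le6H^2/\sqrt M$. By the Cauchy–Schwarz inequality,

$$\Pr(D_k>\mu/2)\ge\frac{(\mu/2)^2}{\mathbb ED_k^2}\ge\frac{c}{RH}.$$

Equation 14 ensures that $\rho\le\mu/2$. On the event $D_k>\mu/2$, one of $\pi_k$ and $\pi_{k+1}$ therefore stays in state 0, and its loss is at least $4\alpha/3$. Taking $O(RH)$ copies uses fewer than $H^3$ states. $\blacksquare$

## Proof of the Corollary

For the upper bounds, take $K=\lceil H\ln(12H^2/\alpha)\rceil$ and $\delta=\frac14$ in Theorems 1 and 2, and solve for $M$.

Conversely, suppose that $(M,K)$ is sufficient. Conditioning on $Q_{k-K}$ shows that $\Pr(\ell_k>\alpha)\le\frac14$ for every $k\ge K$. Theorem 3 then forces $K>H$, and forces $M$ to exceed the threshold in (ii). $\blacksquare$

## Proof of Theorem 4

**Notations and main idea of the proof** We take the leaking chain $0,\dots,L$ again, now with $A=\lceil H^{256/\kappa^2}\rceil$ identical copies of *stay* in every state. The largest of their errors is almost constant, and it pushes the loop up the chain.

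For a rollout of depth $T$ that leaks at time $\tau$, let $\Lambda=\pm\gamma^\tau H\,\mathbf 1_{\{\tau\le T\}}$, with the sign of the leak. The law of $\Lambda$ is symmetric and depends on neither the pair nor the policy. Its variance is

$$v=\gamma^2H\,\mathbb E\,\frac{1-\gamma^{3T}}{1-\gamma^3}\ge\frac{hH}4 .$$

Put $u=\sqrt{2v\ln A/M}$, and define the costs of staying by $\rho_0=0$ and $\rho_{i+1}=g\rho_i+\kappa u/3$. They are at most 1 for large $M$. Let $e_k(i)=\epsilon_k(i,\text{go})$, and let $\omega_k(i)$ be the largest error among the copies of *stay* in state $i$.

**An estimate of the errors:** Let $\xi_k(x)$ be the average of $\Lambda$ over the rollouts from $x$ at iteration $k$. These variables are i.i.d. Let $Q^\circ$ equal 0 on the chain and $\pm H$ on $\oplus,\ominus$, and put $\Delta_k=\|Q_k-Q^\circ\|_\infty$.

Every return from the chain satisfies $|G-\Lambda|\le\rho_LH+\gamma\Delta_{k-1}$. Hence

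$$\Delta_k\le\rho_LH+\gamma\Delta_{k-1}+\|\xi_k\|_\infty .$$

Let $M\to\infty$ with $\gamma$, $\kappa$ and the weights fixed. Then $\limsup_k\mathbb E\Delta_k=O(M^{-1/2})$. The difference $\epsilon_k(x)-\xi_k(x)$ is a centred average of $M$ terms $G-\Lambda$, so

$$\limsup_{k\to\infty}\mathbb E|\epsilon_k(x)-\xi_k(x)|=O(1/M).$$

By the central limit theorem, the errors on the chain in any late enough window of $L+2$ iterations, multiplied by $\sqrt{M/v}$, are asymptotically independent standard normal variables.

For normal errors, each of the inequalities

$$|e_k(i)|<\kappa u/8,\qquad|\omega_k(i)-u|<\kappa u/8\tag{17}$$

fails with probability at most $2H^{-4}$. Indeed, $\kappa u/8$ is at least $\sqrt{8\ln H}$ standard deviations. This handles $e_k(i)$ and, by a union bound, the upper tail of $\omega_k(i)$. Its lower tail is at most $\exp\big(-A^{\kappa/8}/(4\sqrt{2\ln A})\big)\le H^{-4}$. For large $M$, Equation 17 therefore holds throughout any late enough window with probability at least $\frac12$.

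**Conclusion of the proof** Suppose that $\pi_k$ stays in $i$ and goes in $i+1$. We compare the expected returns of *stay* and *go* in state $i+1$.

Given $T\ge2$, their difference is $g\rho_i-\rho_{i+1}$, as in Equation 15. Given $T=1$, it is

$$-\rho_{i+1}+g\big[Q_{k-1}(i+1,\text{go})-Q_{k-1}(i,\pi_k(i))\big]=g\rho_i-\rho_{i+1}+g\big[e_{k-1}(i+1)-\omega_{k-1}(i)\big],$$

because the two pairs in the bracket have the same transition law. Under Equation 17, the best copy of *stay* in state $i+1$ thus beats *go* by

$$-\frac{\kappa u}3+\omega_k(i+1)-e_k(i+1)-g\lambda_1\big[\omega_{k-1}(i)-e_{k-1}(i+1)\big]\ge-\frac{\kappa u}{3}+\kappa u-\frac{\kappa u}2>0 .$$

So whenever $\pi_k$ stays in $i$, one of $\pi_k$ and $\pi_{k+1}$ stays in $i+1$. Every policy stays in state 0, hence one of $L+1$ consecutive policies stays in $L$.

Finally, $\rho_L\ge\kappa uH/8$, and Equation 12 bounds the loss of that policy from below by

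$$\frac{\kappa uH^2}{24}\ge\frac{H^2}{24}\sqrt{\frac{128\,hH\ln H}{M}}\ge\sqrt{\frac{hH^5}{M}} .$$

Taking $2(L+1)$ copies completes the proof. $\blacksquare$
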